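# A Short Proof for Parallel Sliding-Window Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a theorem of Tangwongsan, Tirthapura, and Wu. Item frequencies in a sliding window of size $n$ can be estimated to within $\varepsilon n$ by a summary of $O(\varepsilon^{-1})$ words, which absorbs a minibatch of $\mu$ items in $O(\varepsilon^{-1}+\mu)$ expected work and $O(\varepsilon^{-1}+\mathrm{polylog}(\mu))$ expected depth on a CRCW machine. The algorithm has three steps and uses ordinary integer counters. A single counting inequality bounds both its space and the error caused by discarding counters. The proof needs no per-item sliding-window data structure, no prediction of surviving counters, and no stable sorting. When $n\ge\varepsilon^{-2}$, the same summary can be maintained with the same work and polylogarithmic expected depth.

## Categories and Subject Descriptors

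F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## Keywords

parallel streaming; sliding window; frequency estimation; heavy hitter

## 1. INTRODUCTION

A monitor watching a fast stream often has to report which items have been frequent recently, using far less memory than the recent data would occupy. If the stream arrives in minibatches, many processors can share each update. The aim is for them to finish quickly while doing no more total work than one processor would.

Tangwongsan, Tirthapura, and Wu [TTW14] achieved this in their main sliding-window result, Theorem 5.4 of their paper. Their algorithm gives each tracked item its own approximate sliding-window counter, which can be advanced, shrunk, and decremented. Advancing it requires the item's positions in the minibatch, in order. Producing these lists for all items is too expensive, so the algorithm first predicts which counters will survive and then builds lists only for those.

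We avoid this machinery by separating counting from timekeeping. Each item has an integer counter. When the counter reaches a threshold $\lambda$, roughly $\varepsilon n/5$, we exchange $\lambda$ of its units for a timestamped *mark*, which is kept until it expires. A timestamp only has to be accurate to within $\lambda$, so the order inside a block of $\lambda$ elements is irrelevant. A window's worth of input has $O(\varepsilon^{-1})$ blocks, and the depth bound lets us visit them one after another. Surplus counters are discarded once, at the end of the minibatch.

### 1.1 Our Contributions

All costs below are expected costs on a CRCW machine. The accuracy guarantees hold in every execution.

—*A simpler proof.* We prove Theorem 5.4 of [TTW14] for every window size, minibatch size, and error parameter (Theorem 4.1). The only imported tools are prefix sums, universal hashing, and the integer sort that the original proof also uses.

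—*Lower depth for long windows.* If $n\ge\varepsilon^{-2}$, the depth drops to $\mathrm{polylog}(\varepsilon^{-1},\mu)$ with the same space and work (Theorem 4.2).

We also recover the infinite-window result, Theorem 5.2 of [TTW14]. That paper's results on basic counting, sums, count-min sketches, and lower bounds are separate statements that we do not treat.

### 1.2 Related Work

The sequential ingredients of our summary are known. Misra and Gries [MG82] introduced the simultaneous decrementing of many counters. Subtracting an order statistic in one step comes from Agarwal et al. [ACH+13]. It is also used in [TTW14] and [ABL+17], and charging its error to the sum of the counters is the standard analysis.

Lee and Ting [LT06] obtained $O(\varepsilon^{-1})$ space for sliding windows, and theirs is the algorithm that [TTW14] parallelizes. Logging a timestamp when a counter fills also underlies the snapshots of Zhang and Guan [ZG08], the overflow records of Ben-Basat et al. [BEFK16b, BFS18], and the matrix sketch of Yin et al. [YWL+24]. Our rule of marking a block and carrying the remainder forward is the one used for a single bit stream in [BEFK16a].

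These sequential algorithms handle one arrival at a time and give no depth bound. What we add is the schedule, which marks once per block and prunes once per minibatch, together with its analysis. We know of no earlier proof of the parallel theorem other than [TTW14].

## 2. PRELIMINARIES AND NOTATION

A stream of items arrives in nonempty segments called *minibatches*. Queries are made between minibatches. The *window* consists of the latest $n$ elements, or the whole stream if it is shorter. We write $f_e$ for the frequency of item $e$ in the window. We assume $\varepsilon<1$, since otherwise $0$ is a valid estimate.

As in [TTW14], we use the work-depth model on a CRCW machine, and work and depth bounds are in expectation. A parallel step over $m$ array cells costs $O(m)$ work and $O(1)$ depth. Prefix sums, and hence filtering an array, cost $O(m)$ work and $O(\log m)$ depth [JáJ92]. An item or a count fits in a word. *Space* means the words kept between minibatches. As with the histogram in [TTW14], the minibatch and the temporary arrays used to process it are not counted.

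We use one sorting result, and we do not need the sort to be stable.

**Theorem 2.1 (Integer Sort [RR89])** *For any constant $c$, a sequence of $m$ records with keys in $\{0,\dots,cm\}$ can be sorted in $O(m)$ work and $\mathrm{polylog}(m)$ depth.*

**Grouping:** The next primitive is known as semisorting [GSSB15]. We include the usual hash-and-retry argument (compare [HM26]).

**Lemma 2.2** *A sequence of $m$ records with $O(1)$-word keys can be rearranged so that equal keys are contiguous, in $O(m)$ work and $\mathrm{polylog}(m)$ depth.*

Proof. While $r>0$ records remain, hash their keys into $2r$ buckets with a fresh universal hash function [CW79]. Such a function takes constant time to evaluate, and two distinct keys collide with probability at most $1/(2r)$. Sort by bucket. Then, by comparing neighbors and taking prefix sums, output and remove every bucket whose keys are all equal.

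By a union bound, a record remains with probability at most $1/2$. So at most $m/2^i$ records remain in expectation after $i$ rounds. The expected work is $O(\sum_i m/2^i)=O(m)$. The expected number of rounds is at most $\sum_{i\ge0}\min\{1,m/2^i\}=O(\log m)$, and each round has expected depth $\mathrm{polylog}(m)$ whatever happened before it. □

After grouping, prefix sums give each record the index and size of its group.

## 3. COUNTERS AND MARKS

In this section, we define the summary, prove the counting inequality, and bound the cost of an update.

### 3.1 The Summary

Set
$$k=\lceil 5/\varepsilon\rceil,\qquad \lambda=\lceil n/k\rceil,\qquad\text{so that}\qquad \lambda-1<n/k\le\lambda .$$

If a minibatch has more than $n$ elements, we delete all but its last $n$ from the stream. This changes neither the window at the end of that minibatch nor any later window. We may therefore assume that every minibatch has length $\mu\le n$.

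The summary consists of a counter $c_e$ for each item $e$, initially $0$, and a list of marks, initially empty. Only positive counters are stored.

**Algorithm 1:** Incorporating a minibatch $T$.

1. **Sweep.** Cut $T$ into consecutive *blocks* of length $\lambda$, the last possibly shorter. For each block $B$ in order, and for each distinct item $e$ of $B$ **in parallel**:
   - add to $c_e$ the number of occurrences of $e$ in $B$;
   - if now $c_e\ge\lambda$, subtract $\lambda$ from $c_e$ and create the *mark* $(e,B)$.
2. **Prune.** Let the *cutoff* $\varphi$ be the $k$-th largest counter value, or $0$ if fewer than $k$ counters are positive. Replace every $c_e$ by $\max\{c_e-\varphi,0\}$.
3. **Expire.** Delete every mark whose block is not wholly inside the window.

A block adds at most $\lambda$ to a counter, so between blocks we always have
$$0\le c_e\le\lambda-1<n/k. \tag{1}$$
Pruning leaves fewer than $k$ positive counters. Hence, between minibatches, the counters sum to less than $n$.

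**Lemma 3.1** *After any update, consider the minibatches that intersect the window. Let $M$ be the number of marks they created and $\Phi$ the sum of their cutoffs. Then*
$$\lambda M+k\Phi\le 3n .$$
*In particular, $M\le 3k$ and $\Phi\le 3n/k$.*

Proof. These minibatches contain at most $2n$ elements, because the oldest has at most $n$ and the others lie inside the window. Follow the sum of the counters while they are processed. It starts below $n$ and gains $1$ per element. It loses $\lambda$ per mark. It loses at least $k\varphi$ in a pruning with cutoff $\varphi>0$, because at least $k$ counters are then $\varphi$ or larger. It ends nonnegative. □

### 3.2 Maintaining the Summary

**Lemma 3.2** *The summary takes $O(k)$ space. On a minibatch with $\mu$ elements and $b$ blocks, Algorithm 1 takes $O(\mu+k)$ work and $O(b+\mathrm{polylog}(\mu+k))$ depth.*

Proof. Fewer than $k$ counters are stored. Every stored mark comes from a minibatch that intersects the window, so there are at most $3k$ marks by Lemma 3.1. We store $(e,B)$ as the item $e$ and an *age*, the number of stream elements after the first element of $B$.

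*Sweep.* We prepare with two calls to Lemma 2.2. First, group the elements of $T$ together with the stored counters by item. Give each group one cell holding $c_e$, and give each element a pointer to its cell. Second, group the elements of $T$ by the pair (item, block). Choose one element of each group as its *leader*, and write the size of the group at the leader's position in $T$.

A block now takes one parallel step over its positions. Each leader updates its cell and, if a mark is due, flags its own position. The leaders in a block have distinct items, so their writes do not conflict. All blocks together take $O(\mu)$ work and $O(b)$ depth. One filter then collects the new marks.

*Prune.* Fewer than $k$ cells were positive before $T$, and every other cell now holds at most $\mu$. So $\varphi\le\mu$, and $\varphi$ is also the $k$-th largest of the values $\min\{c_e,\mu\}$, padded with zeros to length $\mu+k$. Find it with Theorem 2.1, subtract it from every cell, and keep the positive cells.

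*Expire.* Add $\mu$ to the age of each old mark, and keep the marks of age less than $n$.

Apart from the $b$ block steps, we used a constant number of groupings, sorts, and prefix sums on arrays of length $O(\mu+k)$. □

## 4. FREQUENCY ESTIMATION AND HEAVY HITTERS

### 4.1 Parallel Sliding Window

We can now prove the main theorem.

**Theorem 4.1 ([TTW14, Theorem 5.4])** *For every $\varepsilon>0$ and every window size $n\ge1$, there is a summary of $O(\varepsilon^{-1})$ words that always provides, for each item $e$, an estimate $\hat f_e\in[f_e-\varepsilon n,\,f_e]$. A minibatch of any size $\mu$ is incorporated in $O(\varepsilon^{-1}+\mu)$ expected work and $O(\varepsilon^{-1}+\mathrm{polylog}(\mu))$ expected depth.*

Proof. A minibatch has $b\le\lceil n/\lambda\rceil\le k$ blocks, and $\mathrm{polylog}(\mu+k)=O(k+\mathrm{polylog}(\mu))$. So Lemma 3.2 gives the space, work, and depth bounds.

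Let $m_e$ be the number of stored marks for $e$. We report
$$\hat f_e=\lambda m_e+c_e-(\lambda-1).$$

Call a block *live* if it lies wholly inside the window. The stored marks are exactly those created by live blocks. The live blocks form a suffix of the stream, nonempty since $\lambda\le n$, and they cover all but at most $\lambda-1$ elements of the window.

Let $g_e$ be the number of occurrences of $e$ in live blocks. Let $a_e$ be the value of $e$'s counter just before the first live block, and let $d_e$ be the amount pruned from that counter since then. Then $c_e=a_e+g_e-\lambda m_e-d_e$, and so
$$f_e-\hat f_e=(f_e-g_e)+(\lambda-1-a_e)+d_e .$$
The first term lies in $[0,\lambda-1]$, and by (1) so does the second. The third lies in $[0,\Phi]$, since each pruning it counts belongs to a minibatch that intersects the window. By Lemma 3.1,
$$0\le f_e-\hat f_e<\frac nk+\frac nk+\frac{3n}k\le\varepsilon n. \qquad\square$$

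**Heavy Hitters:** One grouping of the counters and marks gives the estimates of all stored items, and no other item has a positive estimate. Given a threshold $\theta>\varepsilon$, report the items with $\hat f_e>(\theta-\varepsilon)n$. By the last display, this includes every item with $f_e\ge\theta n$ and no item with $f_e\le(\theta-\varepsilon)n$.

### 4.2 An Improvement: Depth

The only source of the $\varepsilon^{-1}$ term in the depth is the loop over blocks. For long windows, prefix sums can replace this loop.

**Theorem 4.2** *If $n\ge\varepsilon^{-2}$, then Theorem 4.1 holds with $\mathrm{polylog}(\varepsilon^{-1},\mu)$ expected depth.*

Proof. Let $s_{e,j}$ be the value of $c_e$ before the minibatch plus the number of occurrences of $e$ in its first $j$ blocks. By induction on $j$, the sweep leaves $c_e=s_{e,j}\bmod\lambda$ after block $j$, and it marks $e$ in that block exactly when
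$$\lfloor s_{e,j}/\lambda\rfloor>\lfloor s_{e,j-1}/\lambda\rfloor .$$

The first grouping in Lemma 3.2 gives every $s_{e,b}$, and hence the counters at the end of the sweep. An item receives a mark if and only if $s_{e,b}\ge\lambda$. By Lemma 3.1, there are at most $3k$ such items. Number them by a prefix sum, and create a table of zeros with a row for each of them and a column for each block. Their leaders write their group sizes into the table. Prefix sums along the rows then give the values $s_{e,j}$, and hence all new marks.

This takes logarithmic depth, and its additional work is linear in the size of the table. Since $k\le6/\varepsilon$, we have $k^2\le36n$, so that size is at most
$$3kb\le 3k(\mu/\lambda+1)\le 3k^2\mu/n+3k=O(\mu+k).$$
The rest of the update is unchanged. □

### 4.3 Parallel Infinite Window

Without marks, Algorithm 1 reduces to the batched Misra-Gries algorithm of [TTW14].

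**Theorem 4.3 ([TTW14, Theorem 5.2])** *For every $\varepsilon>0$, there is a summary of $O(\varepsilon^{-1})$ words that provides estimates in $[F_e-\varepsilon N,\,F_e]$, where $F_e$ is the frequency of $e$ among all $N$ elements seen so far. A minibatch of size $\mu$ takes $O(\varepsilon^{-1}+\mu)$ expected work and $\mathrm{polylog}(\varepsilon^{-1},\mu)$ expected depth.*

Proof. Treat each whole minibatch as one block, add its counts without creating marks, and prune. Report $c_e$. The implementation in Lemma 3.2 applies with $b=1$. Let $\Phi$ be the sum of all cutoffs so far, so that $F_e-\Phi\le c_e\le F_e$. The sum of the counters starts at $0$, gains $N$, and loses at least $k\Phi$. Hence $\Phi\le N/k\le\varepsilon N$. □

### 4.4 Comparison with the Original Proof

Both proofs of Theorem 4.1 rely on integer sorting, on collecting equal items, and on Misra-Gries pruning. The original has three further layers, numbered here as in [TTW14], that ours does not need.

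—*Sliding-window counters* (Lemmas 3.2 and 3.3, Theorem 3.4). These combine the snapshots of Lee and Ting with parallel routines for advancing, shrinking, and decrementing. Here pruning touches only integers and expiry touches only marks, so no structure has to support both.

—*Predicting survivors* (`predict`, Section 5.3.3). An integer counter is cheap enough to update for every item in the minibatch. We can therefore prune afterwards, from the actual values.

—*Ordered occurrence lists* (`sift`, Lemma 5.9). A block contributes only its counts, and the blocks are already in order in the input. No stable sort is needed.

## 5. CONCLUSION

We have derived work-efficient parallel frequency estimation on a sliding window from a sweep over blocks, one pruning per minibatch, and one counting inequality. The same summary gives polylogarithmic depth when $n\ge\varepsilon^{-2}$. We do not know whether linear work, $O(\varepsilon^{-1})$ space, and polylogarithmic depth can be achieved together for all $n$ and $\varepsilon$.
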